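\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\LOCAL}{\mathsf{LOCAL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\poly}{poly}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}:}

\begin{document}
\title{Local Sampling Near the Threshold:\\ Almost Tight Bounds for Colorings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

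\begin{abstract}
How far must the nodes of a network look in order to agree on a uniformly random proper $q$-coloring? For $n$-node graphs of maximum degree $\Delta$, Fischer and Ghaffari, and independently Feng, Hayes, and Yin, showed that $O(\log n)$ rounds suffice if $q\ge(2+\delta)\Delta$. Recent results on the Glauber dynamics lower this to $q\ge(1+\delta)\Delta$, for constant $\delta>0$. This leaves open the range $q=\Delta+o(\Delta)$.

\medskip
We give a $\LOCAL$ sampler for every $q\ge\Delta+1$, and we determine the round complexity up to a polylogarithmic factor from $q=\Delta+4$ on. For $\Delta+4\le q\le3\Delta$, the sampler takes $\sqrt{\Delta/(q-\Delta)}\cdot\poly\log n$ rounds, and every algorithm needs $\Omega(\sqrt{\Delta/(q-\Delta)}\cdot\log n)$ rounds once $n\ge\poly\Delta$. For the three remaining values of $q$, the sampler takes $\Delta\cdot\poly\log n$ rounds. The analysis builds on Mizgerd's tree dynamics. We parallelize this chain, and we show that the two-colored trees it flips have diameter only about the square root of their size.
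\end{abstract}

\section{Introduction}

A proper coloring with $\Delta+1$ colors can be found in $O(\log n)$ rounds by letting every node try random colors. Drawing such a coloring \emph{uniformly} is a different matter, because the nodes then have to reproduce all correlations of the uniform distribution. We study how the cost of this task depends on the number of colors.

\paragraph{Local Sampling} The problem was posed by Feng, Sun, and Yin \cite{FSY17}. Each node talks to its neighbors for some rounds and then outputs a color, and the joint output must be close to uniform in total variation distance. The usual solution runs a Markov chain that updates many nodes at once. In this way, Fischer and Ghaffari \cite{FG18} and Feng, Hayes, and Yin \cite{FHY18} obtained error $\eps$ in $O(\log(n/\eps))$ rounds for $q\ge(2+\delta)\Delta$ and any constant $\delta>0$.

\paragraph{Sequential Sampling} For a long time, fewer colors were an obstacle even without any locality constraint. This has changed. Boban et al.\ \cite{BCF26} proved that the Glauber dynamics mixes in $O(n\log n)$ steps for $q\ge(1+\delta)\Delta$ and large $\Delta$. Mizgerd \cite{Miz26} proved that its relaxation time is at most $n\Delta^{O(1)}$ for all $q\ge\Delta+2$. Both papers report concurrent work of Shao and Shi on the same question.

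\paragraph{Approaching the Threshold} A sequential algorithm can afford a factor $\Delta^{O(1)}$. For a distributed algorithm, such a factor decides whether the problem is local at all. It is thus natural to ask whether the number of rounds has to grow as $q$ approaches $\Delta$, and if so, how fast.

\subsection{Our Results, and Related Work}

The answer is that it grows like the square root of $\Delta/(q-\Delta)$. We assume throughout that $2\le\Delta<n$ and $0<\eps\le1/2$. We also assume $q\le3\Delta$, since larger $q$ are covered by \cite{FG18,FHY18}.

\begin{theorem}\label{thm:upper}
For $\Delta+4\le q\le3\Delta$, there is a $\LOCAL$ algorithm that, on every $n$-node graph of maximum degree at most $\Delta$, outputs a $q$-coloring within total variation distance $\eps$ of a uniform proper one in
\[
O\left(\sqrt{\frac{\Delta}{q-\Delta}}\cdot\log^7\frac n\eps\right)
\]
rounds. Moreover, $O\big(\frac{\Delta}{q-\Delta}\log^4\frac n\eps\big)$ rounds suffice for all $\Delta+1\le q\le3\Delta$.
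\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that, for $\Delta+1\le q\le3\Delta$ and $n\ge\Delta^C$, every $\LOCAL$ algorithm for this task with $\eps=1/2$ needs
\[
\Omega\left(\sqrt{\frac{\Delta}{q-\Delta}}\cdot\log n\right)
\]
rounds.
\end{theorem}

The earlier distributed samplers for general graphs that we are aware of keep $q/\Delta$ bounded away from $1$. The algorithms of \cite{FSY17,FG18,FHY18} need $q>2\Delta$. The distributed flip dynamics of Carlson, Frishberg, and Vigoda \cite{CFV23} mixes slightly below $11\Delta/6$, but its stationary distribution is not uniform. Feng, Hayes, and Yin \cite{FHY21} showed how to simulate the sequential Metropolis chain with a speed-up of order $n$. As noted in \cite{DSV26}, the new $O(n\log n)$ mixing bounds therefore yield $O(\log n)$ rounds for $q\ge(1+\delta)\Delta$ with constant $\delta$. On trees, Dani, Schager, and de Vos \cite{DSV26} need only $O(\log_q n)$ rounds for any $q\ge3$. The previous lower bound is $\Omega(\log n)$ for fixed $q$ \cite{FSY17}.

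Theorem~\ref{thm:upper} brings the number of colors down to $\Delta+1$, which is the least number that guarantees a proper coloring. Together, the two theorems show that, for $n\ge\Delta^C$, polylogarithmically many rounds suffice if and only if $q-\Delta\ge\Delta/\poly\log n$. Theorem~\ref{thm:lower} also shows that the $O(\log n)$ bound of \cite{FG18} cannot be extended to $q=\Delta+o(\Delta)$, and that sampling a $(\Delta+1)$-coloring can take $n^{\Omega(1)}$ rounds.

\begin{remark}
For constant $q/\Delta>1$, the algorithms above are faster than ours by a polylogarithmic factor, which we have not tried to optimize. They also use short messages and little computation, whereas we use the full power of the $\LOCAL$ model. For $q\le\Delta+3$, our bounds leave a gap between $\sqrt\Delta$ and $\Delta$. Our proofs use two results of the preprint \cite{Miz26}, stated below as Lemmas~\ref{lem:three} and~\ref{lem:avail}.
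\end{remark}

\subsection{Our Sampling Technique, and Related Approaches}

Running the Glauber dynamics, at a constant number of updates per node and round, is too slow for Theorem~\ref{thm:upper}: its relaxation time can be $\Omega(nq/(q-\Delta))$ \cite{Miz26}. We use Markov chains only in the analysis. The algorithm inserts the nodes one by one and recolors a ball around each new node, with many insertions scheduled in parallel by a network decomposition. Schemes of this type are known; see Feng and Yin \cite{FY18}, Ghaffari, Kuhn, and Maus \cite{GKM17}, and, for quantum states, Brand\~ao and Kastoryano \cite{BK19}. The work lies in showing that balls of radius about $\sqrt{\Delta/(q-\Delta)}$ are large enough.

\paragraph{From a Spectral Gap to Its Square Root} A reversible chain with gap $\gamma$, each step of which moves information by a constant distance, forces correlations to decay on the scale $1/\sqrt\gamma$. This principle goes back to the weighted estimates of Combes and Thomas \cite{CT73} and Davies \cite{Dav92}; see also Gosset and Huang \cite{GH16}. Mizgerd's tree dynamics has the right gap, but two things keep us from applying the principle to it.

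First, the chain treats one pair of colors at a time. We show that a whole matching of pairs can be treated in one step, with a common bound on the size of the flipped trees, at only a logarithmic loss in the gap.

Second, it flips a two-colored tree with $k$ nodes at rate $1/k$. If such a tree can stretch over distance $k$, the square root is lost. We show that, with high probability, all of these trees have diameter at most $\sqrt k\cdot\poly\log n$. Statements of this kind are known for branching processes and for independent percolation \cite{AB19,HH21}. For colorings, we find enough independence in the hidden hard-core model of Yang \cite{Yan26}, and we adapt to it the bound of O'Donnell and Servedio \cite{OS07} on the influence of monotone decision trees. Nodes in near-cliques have few available colors, and we handle them by a suitable orientation of the edges.

\subsection{Notation and Preliminaries}

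\paragraph{Model} In the $\LOCAL$ model, the nodes of $G=(V,E)$ have unique identifiers and private randomness, and they exchange messages of arbitrary size with their neighbors in synchronous rounds. They know $n$, $\Delta$, $q$, and $\eps$. We write $N(v)$ for the neighborhood of $v$ and $B_r(v)$ for the ball of radius $r$ around it. The diameter $\diam(T)$ of a node set $T$ is measured in $G$. We put
\[
s=q-\Delta\qquad\text{and}\qquad\Lambda=\lceil C_0\ln(n/\eps)\rceil,
\]
where $C_0$ is a sufficiently large absolute constant. All hidden constants are absolute.

\paragraph{Colorings and Flips} Let $\mu$ be the uniform distribution on the set $\Omega$ of proper $q$-colorings. Inner products and norms are those of $L^2(\mu)$. For a coloring $\sigma$ and a pair $\alpha$ of colors, an \emph{$\alpha$-component} is a connected component of $G[\sigma^{-1}(\alpha)]$. It is a \emph{Kempe tree} if it is a tree; a single node counts as a tree. To \emph{flip} a component is to exchange the two colors on it. We regard $\alpha$ as part of the data of a Kempe tree $T$, and we write $\sigma^T$ for the result of flipping $T$.

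\paragraph{Tree Dynamics} The following definitions are from \cite{Miz26}. Let $P_{\alpha,k}$ be the operator that flips every Kempe tree of the pair $\alpha$ with at most $k$ nodes independently with probability $1/2$. It is an orthogonal projection. Put
\[
L_\alpha=\int_1^\infty(\Id-P_{\alpha,k})\frac{dk}{k^2},\qquad L=\sum_\alpha L_\alpha .
\]
Given the set $\sigma^{-1}(\alpha)$ and all colors outside it, the states of the $\alpha$-components are independent uniform signs. On this cube, a function $f$ has Fourier coefficients $\hat f_\alpha(\cC)$, indexed by sets $\cC$ of components. If $\cC$ contains a tree, let $T_\cC$ be a smallest one, with ties broken by a fixed order on node sets. Then $L_\alpha$ multiplies the coefficient by $1/|T_\cC|$. It annihilates all other coefficients, and sums over $\cC$ range only over sets that contain a tree. Let $\partial T$ be the set of edges leaving $T$.

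\begin{lemma}[Three-color inequality {\cite[Lemma 2.2]{Miz26}}, without marks]\label{lem:three}
For every $3$-colorable graph and every real function $f$ on its proper $3$-colorings,
\[
\|Lf\|^2\ge\E\sum_{\alpha,\cC}\frac{|T_\cC|+2-|\partial T_\cC|}{2|T_\cC|^2}\,\hat f_\alpha(\cC)^2 .
\]
\end{lemma}

The next lemma is essentially \cite[Theorem 2.1]{Miz26}. We repeat its short derivation because we need the intermediate inequality \eqref{eq:bochner}, as well as the case $q=\Delta+1$.

\begin{lemma}\label{lem:gap}
If $s\ge1$, then the kernel of $L$ consists of the constants, and every $f$ satisfies
\begin{gather}
\sum_{\alpha\cap\beta\ne\emptyset}\langle L_\alpha f,L_\beta f\rangle\ge\frac s2\langle f,Lf\rangle,\label{eq:bochner}\\
\Var f\le\frac2s\langle f,Lf\rangle\le\frac1s\,\E\sum_T\frac{(f(\sigma)-f(\sigma^T))_+^2}{|T|}.\label{eq:poincare}
\end{gather}
The first sum is over ordered pairs and includes $\alpha=\beta$. The last sum is over all Kempe trees of $\sigma$.
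\end{lemma}

\begin{proof}
For a triple $\Gamma$ of colors, let $L_\Gamma=\sum_{\alpha\subset\Gamma}L_\alpha$. The left side of \eqref{eq:bochner} equals $\sum_\Gamma\|L_\Gamma f\|^2-(q-3)\sum_\alpha\|L_\alpha f\|^2$. For each $\Gamma$, condition on $\sigma^{-1}(\Gamma)$ and on the colors outside it, and apply Lemma~\ref{lem:three}. Each edge leaving $T=T_\cC$ is counted for exactly one third color, so $\hat f_\alpha(\cC)^2$ receives the total weight
\[
\frac{(q-2)(|T|+2)-|\partial T|-2(q-3)}{2|T|^2}\ge\frac{s}{2|T|},
\]
where we used $|\partial T|\le\Delta|T|-2(|T|-1)$. This proves \eqref{eq:bochner}. For disjoint $\alpha$ and $\beta$, the operators $L_\alpha,L_\beta\succeq0$ commute. Hence $L^2\succeq\frac s2L$.

A function in the kernel of $L$ is invariant under flips of trees. By Las Vergnas and Meyniel \cite{LM81}, any two proper colorings with $q\ge\Delta+1$ colors are connected by flips of components. It remains to flip an arbitrary $\alpha$-component $C$ by flips of trees, which we do by induction on $|C|$. If $C$ is not a tree, some $u\in C$ has two neighbors in $C$, so some third color is missing from $N(u)$. Give $u$ this color, flip the components of $C-u$, and then give $u$ the color of $\alpha$ that it did not have. Both changes at $u$ are flips of one-node trees.

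Thus $L$ has gap at least $s/2$. The last inequality follows from $1/|T_\cC|\le\sum_{\text{trees }T\in\cC}1/|T|$ and Parseval's identity.
\end{proof}

\paragraph{Available Colors} Let $\bar e(v)$ be the number of non-adjacent pairs in $N(v)$, and let
\[
\zeta_v=q-\deg v+\bar e(v)/\Delta .
\]

\begin{lemma}[{\cite[Theorem 4.1, as stated in (1.1)]{Miz26}}]\label{lem:avail}
There is an absolute constant $c_0>0$ such that, for $q\ge\Delta+2$ and every node $v$ of a graph $G$ of maximum degree at most $\Delta$, a uniform proper $q$-coloring of $G-v$ misses at least $c_0\zeta_v$ colors on $N(v)$ in expectation.
\end{lemma}

\section{Local Insertion}\label{sec:upper}

\paragraph{Local Insertion} Fix a radius $r$ and an order $v_1,\dots,v_n$ of the nodes, and let $G_i=G[\{v_1,\dots,v_i\}]$. Step $i$ turns a proper coloring of $G_{i-1}$ into one of $G_i$. It keeps the colors outside the ball $B_r(v_i)$ of $G_i$, and it chooses a uniformly random proper extension to this ball. An extension exists because $q>\Delta$. The radius comes from the following lemma.

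\begin{lemma}\label{lem:decay}
There is an integer $r=r(n,\Delta,q,\eps)\ge1$ with $r=O(\frac\Delta s\Lambda^2)$, and with $r=O(\sqrt{\Delta/s}\,\Lambda^{9/2})$ if $s\ge4$, such that the following holds in every graph with at most $n$ nodes and maximum degree at most $\Delta$. If $f,g\colon\Omega\to[-1,1]$ depend only on the colors in $B_1(v)$ and outside $B_r(v)$, respectively, then $|\Cov(f,g)|\le\eps/(2qn)$.
\end{lemma}

\paragraph{Output Distribution} Let $\mu_i$ be the uniform distribution for $G_i$, and let $f\in[1/q,1]$ be the reciprocal of the number of colors missing from the neighborhood of $v_i$ in $G_i$. An event $A$ determined outside the ball satisfies $\mu_{i-1}(A)=\E_{\mu_i}[f\one_A]/\E_{\mu_i}[f]$. Therefore
\[
|\mu_{i-1}(A)-\mu_i(A)|\le q\,|\Cov_{\mu_i}(f,\one_A)|\le\frac{\eps}{2n}.
\]
Inside the ball, step $i$ uses the correct conditional distribution. So it maps $\mu_{i-1}$ to within total variation distance $\eps/(2n)$ of $\mu_i$, and the final output is within $\eps/2$ of $\mu$, for every fixed order.

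\paragraph{Round Complexity} Apply the network decomposition of Linial and Saks \cite{LS93} to the power graph $G^{2r+2}$. In $O(r\Lambda^2)$ rounds, and with failure probability at most $\eps/2$, it partitions $V$ into clusters of diameter $O(r\Lambda)$ in $G$ and the clusters into $O(\Lambda)$ classes, such that different clusters of one class are more than $2r+2$ apart. Order the nodes by class, then by cluster, then by identifier. Step $i$ reads and writes only within distance $r+1$ of $v_i$, so the clusters of one class do not interact. Each of them gathers its surroundings, performs its steps with fresh randomness, and distributes the result, all in $O(r\Lambda)$ rounds. The total is $O(r\Lambda^2)$ rounds, which gives Theorem~\ref{thm:upper}.

It remains to prove Lemma~\ref{lem:decay}. Section~\ref{sec:parallel} introduces a parallel version of the tree dynamics and bounds its gap. Section~\ref{sec:trees} bounds the diameter of Kempe trees. Section~\ref{sec:decay} combines the two.

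\subsection{Description of the Parallel Tree Dynamics}\label{sec:parallel}

Let $\cM$ be a uniformly random perfect matching of the colors. If $q$ is odd, we add a dummy color and discard the pair that contains it. Let $Q_{\cM,k}=\prod_{\alpha\in\cM}P_{\alpha,k}$, and let
\[
Y_\cM=\int_1^\infty(\Id-Q_{\cM,k})\frac{dk}{k^2}.
\]
The \emph{parallel tree dynamics} has generator $-\E_\cM Y_\cM$. One step picks $\cM$ and $k$, and then resamples all Kempe trees with at most $k$ nodes, for all pairs in $\cM$.

\begin{lemma}\label{lem:parallel}
If $s\ge1$, then $\E_\cM Y_\cM\succeq\gamma_*\Id$ on functions of mean zero, for some $\gamma_*=\Theta(s/(q\log q))$ that depends only on $s$ and $q$.
\end{lemma}

\begin{proof}
In this proof, $\E$ is the expectation over $\cM$. Let $\bar q$ be the odd number in $\{q-1,q\}$. A given pair lies in $\cM$ with probability $1/\bar q$, and two given disjoint pairs do so with probability $1/(\bar q(\bar q-2))$. For fixed $\cM$, the operators $L_\alpha$ with $\alpha\in\cM$ are diagonal in a common Fourier basis, with eigenvalues $x_\alpha\in[0,1]$. In this basis, $Y=Y_\cM$ has eigenvalue $\max_\alpha x_\alpha$. We identify operators that are diagonal in this basis with their eigenvalues, and we put
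\[
S=\sum_{\alpha\in\cM}x_\alpha,\qquad Z=\sum_{\alpha\ne\beta\in\cM}x_\alpha x_\beta,\qquad\bar S=\E S=\frac L{\bar q},\qquad\gamma=\frac s{2\bar q}.
\]
Inequality \eqref{eq:bochner} says that $\bar S^2\succeq\gamma\bar S+(1-2/\bar q)\E Z$. Consequently, every $f$ satisfies
\begin{equation}\label{eq:theta}
\E\|Sf-\bar Sf\|^2\le\E\langle f,\Theta f\rangle,\qquad\text{where }\Theta=\sum_{\alpha\in\cM}x_\alpha^2+\frac2{\bar q}Z-\gamma S .
\end{equation}
Clearly $\Theta\le S^2-\gamma S$. Since $Z\le(|\cM|-1)YS\le\bar qYS/2$, we also have $\Theta\le(2Y-\gamma)S$.

Let $g$ have mean zero, let $\lambda\ge0$, and take $f=(\bar S+\lambda)^{-1}g$, so that $Sf-\bar Sf=(S+\lambda)f-g$. For real numbers $x$ and $y$, minimizing over $x$ gives
\[
((S+\lambda)x-y)^2-\Theta x^2\ge-\psi_\lambda y^2,\qquad\text{where }\psi_\lambda=\frac{\Theta}{(S+\lambda)^2-\Theta}.
\]
The denominator is at least $(2\lambda+\gamma)S+\lambda^2$. It vanishes only for $S=\lambda=0$, in which case the inequality holds with $\psi_0=-1$. Applying this to each Fourier coefficient in \eqref{eq:theta} yields $\E\langle g,\psi_\lambda g\rangle\ge0$.

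Let $\lambda_j=(2^j-1)\gamma$ for $0\le j\le J=\lceil\log_2(q/\gamma)\rceil$. We claim that
\begin{equation}\label{eq:dyadic}
\sum_{j=0}^J(\lambda_j+\gamma)\psi_{\lambda_j}\le(2J+3)Y-\frac\gamma{16}.
\end{equation}
Each term is at most $2Y$, because $\Theta\le2YS$. This settles the case $Y>\gamma/4$. If $Y\le\gamma/4$, then $\Theta\le-\gamma S/2$, so no term is positive. Since $S\le q/2$, there is a $j\le J$ with $\lambda_j\le S$ and $\lambda_j+\gamma\ge(S+\gamma)/2$. For this $j$ we have $\psi_{\lambda_j}\le-\gamma/(8S+\gamma)$, so its term is at most $-\gamma/16$. This proves \eqref{eq:dyadic}. The lemma follows with $\gamma_*=\gamma/(16(2J+3))$.
\end{proof}

\subsection{Properties of Kempe Trees}\label{sec:trees}

Throughout this subsection, $s\ge4$. Our goal is the following.

\begin{lemma}\label{lem:short}
With probability at least $1-e^{-\Lambda}$, every Kempe tree $T$ of $\sigma\sim\mu$ has $\diam(T)=O(\Lambda^{5/2}\sqrt{|T|})$.
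\end{lemma}

Informally, a long path in a tree can be cut at many nodes, by giving one of them a third color. A monotone function cannot often be sensitive to many more than $\sqrt k$ out of $k$ explored random choices. To use this, we need cuts that are about as hard to undo as to make. Undoing a cut at $z$ has relative weight about $1/\zeta_z$ if $z$ has about $\zeta_z$ available colors. Lemma~\ref{lem:orient} selects edges for which these weights have a bounded sum at every node. Lemma~\ref{lem:rich} shows that enough of their heads have many available colors, and Lemma~\ref{lem:pivot} carries out the sensitivity argument.

The proof of the first lemma uses the friend relation of Harris, Schneider, and Su \cite{HSS16}.

\begin{lemma}\label{lem:orient}
Some of the edges of $G$ can be oriented, and are then called \emph{arcs}, such that $\sum_{z\colon y\to z}1/\zeta_z\le123$ for every node $y$, and such that every path whose ends are at distance at least $3$ contains an arc, in one direction or the other.
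\end{lemma}

\begin{proof}
Call $y$ \emph{dense} if $\zeta_y\le\Delta/100$, and call adjacent nodes \emph{friends} if they have at least $0.9\Delta$ common neighbors. A dense node $y$ has degree at least $0.99\Delta+1$. Hence a neighbor that is not a friend of $y$ is non-adjacent to at least $0.09\Delta$ other nodes of $N(y)$. The number of such neighbors is thus at most $2\bar e(y)/(0.09\Delta)\le23\zeta_y\le0.23\Delta$.

Leave the edges between dense friends unoriented. Orient every other edge towards the end with larger $\zeta$, breaking ties arbitrarily. Heads that are not dense contribute at most $100$ to the sum at $y$. If $y\to z$ and $z$ is dense, then $y$ is dense, $z$ is not a friend of $y$, and $\zeta_z\ge\zeta_y$. These heads contribute at most $23$.

Now let $x_0,x_1,\dots$ be a path without arcs. We show by induction that $|N(x_0)\cap N(x_i)|\ge0.8\Delta$ for $i\ge1$, so that the path stays within distance $2$ of $x_0$. This is clear for $i=1$. If it holds for $i$, then $x_0$ and $x_{i+1}$ have at least $0.7\Delta>2\cdot0.23\Delta$ common neighbors. One of them is a friend of both, which implies that they have at least $0.8\Delta$ common neighbors.
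\end{proof}

Fix a pair $\alpha=\{a,b\}$, with color classes $I_a$ and $I_b$. Let
\[
A_z=A_z(\sigma)=\big|[q]\setminus(\alpha\cup\sigma(N(z)))\big|\ge2 ,
\]
and call $z$ \emph{rich} if $A_z\ge c_0\zeta_z/(64\Lambda)$.

\begin{lemma}\label{lem:rich}
Let $u$ and $v$ be at distance $D\ge C_1\Lambda^2$, for a large absolute constant $C_1$. Condition on any $I_a$ and $I_b$ for which $u$ and $v$ lie in the same Kempe tree of the pair $\alpha$. With probability at least $1-e^{-2\Lambda}$, the path between them in this tree contains at least $D/100$ arcs with rich heads.
\end{lemma}

\begin{proof}
Let $m=\lfloor D/6\rfloor$. For each $0\le i<m$, the path has a subpath that leads from distance $6i$ to distance $6i+3$ from $u$ and stays between these distances. Let $z_i$ be the head of an arc on this subpath. The nodes $z_i$ are fixed by the conditioning, and their neighborhoods are disjoint.

What remains random is a uniform coloring of $G'=G-I_a-I_b$ with $q-2\ge\Delta+2$ colors. In this proof, all expectations and flips refer to this coloring, and \eqref{eq:poincare} holds with $2$ in place of $s$. Write $A_i=A_{z_i}$ and $\bar A_i=\E A_i$. Let $t_c$ be the number of neighbors of $z_i$ with color $c\notin\alpha$. Since $z_i$ has at most $q-2$ neighbors,
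\begin{equation}\label{eq:repeat}
\sum_c(t_c-1)_+\le A_i .
\end{equation}

We first consider a single $z_i$. Deleting $t$ of its neighbors lowers its degree by $t$ and lowers $\bar e(z_i)$ by at most $t\Delta$. Lemma~\ref{lem:avail}, applied with $q-2$ colors to the graph induced by $V(G')\cup\{z_i\}$, thus gives $\bar A_i\ge c_0(\zeta_{z_i}-2)\ge c_0\zeta_{z_i}/2$.

For the second moment, consider the cube of a pair $\beta$. If $A_i$ is not constant on it, then $j\ge2$ components meet $N(z_i)$, and $A_i$ is a constant plus the indicator of the event that only one color of $\beta$ appears on $N(z_i)$. This event has probability $p=2^{1-j}$, so the variance on the cube is $p(1-p)\le p(j-1)/2$. When the event occurs, the color $c$ that appears has $t_c\ge j$, and the other color is one of the $A_i$ missing ones. The eigenvalues of $L_\beta$ are at most $1$. By \eqref{eq:poincare} and \eqref{eq:repeat},
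\[
\Var A_i\le\langle A_i,LA_i\rangle\le\tfrac12\,\E\Big[A_i\sum_c(t_c-1)_+\Big]\le\tfrac12\,\E A_i^2 ,
\]
and hence $\E A_i^2\le2\bar A_i^2$.

Put $\phi_i=\min(1,A_i/\bar A_i)$ if $\bar A_i\ge32\Lambda$, and $\phi_i=1$ otherwise. In both cases, $\phi_i\ge1/16$ implies $A_i\ge\bar A_i/(32\Lambda)$, so that $z_i$ is rich. Since $\min(1,x)\ge x-x^2/4$, we have $\E\phi_i\ge1/2$. Therefore $F=\sum_i\phi_i\le m$ satisfies $\Pr[F\ge m/4]\ge1/3$.

We now bound the lower tail of $F$ by the argument of Gromov and Milman \cite{GM83}. A flip changes each $A_i$ by at most $1$, so it changes $F$ by at most $h=m/(32\Lambda)$. A flip that lowers $A_i$ is determined by a neighbor of $z_i$ whose color is repeated in $N(z_i)$, together with a missing color. By \eqref{eq:repeat}, there are at most $2A_i^2$ such flips. They lower $\phi_i$ only if $A_i\le2\bar A_i$, and then by at most $1/\bar A_i$. A tree $T$ meets at most $|T|$ of the sets $N(z_i)$, so the Cauchy--Schwarz inequality gives
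\[
\sum_T\frac{(F(\sigma)-F(\sigma^T))_+^2}{|T|}\le\sum_i\sum_T(\phi_i(\sigma)-\phi_i(\sigma^T))_+^2\le8m .
\]
Let $t+h\le m/4$, and apply \eqref{eq:poincare} to $\min(1,(F-t)_+/h)$. The variance of this function is at least $\Pr[F\le t]/3$, and a flip can lower it only if $F\le t+2h$. Hence
\[
\Pr[F\le t]\le\frac{12m}{h^2}\Pr[F\le t+2h]\le e^{-1}\Pr[F\le t+2h],
\]
provided that $C_1$ is large. Applying this $2\Lambda$ times gives $\Pr[F\le m/8]\le e^{-2\Lambda}$. If $F>m/8$, then at least $m/16\ge D/100$ indices have $\phi_i\ge1/16$.
\end{proof}

\begin{lemma}\label{lem:pivot}
Fix a node $v$ and an integer $k\ge1$. For a large absolute constant $C_2$, the following event has probability at most $e^{-2\Lambda}$: the node $v$ lies in a Kempe tree of the pair $\alpha$ with at most $k$ nodes, and some path from $v$ in this tree traverses, in their forward direction, at least $C_2\Lambda^{5/2}\sqrt k$ arcs whose heads are rich and have color $b$.
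\end{lemma}

\begin{proof}
\emph{The hard-core model.} As in \cite{Yan26}, we hide the class $I=I_b$. Give each $z\in I$ an independent uniform color among the $A_z$ colors outside $\alpha\cup\sigma(N(z))$, and call the resulting proper coloring $\tau$. For $z\in I$ we have $A_z(\tau)=A_z(\sigma)$. We condition on $\tau$, which fixes $I_a$. By Bayes' rule, $I$ is then an independent set of $G-I_a$, drawn with probability proportional to $\prod_{z\in I}\lambda_z$, where $\lambda_z=1/A_z(\tau)\le1$.

Call an arc $y\to z$ \emph{good} if $z\notin I_a$ and $z$ is rich in $\tau$. A path is said to use a good arc only if it traverses it forwards. By Lemma~\ref{lem:orient}, every $y$ satisfies
\begin{equation}\label{eq:budget}
\sum_{z\colon y\to z\text{ good}}\lambda_z\le M:=123\cdot64\Lambda/c_0 .
\end{equation}

\emph{The exploration.} Call the nodes of $I_a\cup I$ \emph{open}. To \emph{inspect} a node is to reveal whether it is open. We inspect $v$. If it is open, it is \emph{discovered}, with depth $0$. We then repeatedly \emph{process} a discovered, unprocessed node $y$ of least depth, by inspecting its uninspected neighbors one at a time. Ties are broken by a fixed order. Each open node $z$ found in this way is discovered as a child of $y$. Its depth is that of $y$, plus $1$ if $y\to z$ is a good arc.

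Let $\ell=\lceil11\Lambda\sqrt{Mk}\rceil$. \emph{Stage} $j\ge0$ processes the nodes with depth in $[j\ell,(j+1)\ell)$. Its \emph{sources} are the nodes that are discovered but unprocessed at its start; they all have depth $j\ell$. The stage \emph{succeeds} if it processes at most $k$ nodes, it discovers a node of depth $(j+1)\ell$, and all nodes discovered up to its end induce a tree in $G$. This is determined at the end of the stage. For large $C_2$, the event in the lemma implies that the first $2\Lambda$ stages succeed. It is thus enough to show that a stage succeeds with probability at most $1/e$, given any history up to its start.

\emph{One stage.} Fix such a history. Let $W$ be the set of uninspected nodes outside $I_a$ that have no inspected neighbor in $I$. The unrevealed part of $I$ follows the hard-core model on $W$, and we now write $I$ for this part. Call $z\in W$ \emph{free} if neither $z$ nor any of its neighbors is in $I$, and put
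\[
X_z=\one[z\in I]-\lambda_z\one[z\text{ is free}],\qquad D_zF(I)=F(I\cup\{z\})-F(I\setminus\{z\}).
\]
Adding a free node $z$ multiplies the probability of $I$ by $\lambda_z$. Hence every function $F$ satisfies
\begin{equation}\label{eq:parts}
\E[X_zF]=\E\big[\one[z\in I]\,D_zF\big].
\end{equation}
Let $\theta_z$ indicate that $z$ is inspected along a good arc while one of the first $k$ nodes of the stage is processed. It does not depend on whether $z\in I$, and $\sum_z\lambda_z\theta_z\le Mk$ by \eqref{eq:budget}.

We claim that $U=\sum_z\theta_zX_z$ has $\E U^2\le4Mk$. A diagonal term equals $\E[\theta_z\lambda_z(1+\lambda_z)\one[z\text{ is free}]]$, so these terms sum to at most $2Mk$. For $w\ne z$, let $\theta_{wz}$ indicate that $\theta_w=\theta_z=1$ and that $w$ is inspected first. It does not depend on whether $z\in I$ either. By \eqref{eq:parts},
\[
\E[\theta_{wz}X_wX_z]=\E\big[\theta_{wz}\one[z\in I]\,D_zX_w\big]=\E\big[\theta_{wz}\lambda_w\one[N(w)\cap I=\{z\}]\big].
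\]
The sum over $z$ is at most $\E[\lambda_w\theta_w]$. So the off-diagonal terms also contribute at most $2Mk$, which proves the claim.

Consider the simple paths that start at a source, continue through open nodes that were uninspected at the start of the stage, and end with their $\ell$-th good arc. Let $R(I)$ be the number of nodes at which such a path ends. The function $\Phi=\ln(1+R)$ is increasing in $I$ and takes values in $[0,\Lambda]$. By \eqref{eq:parts},
\begin{equation}\label{eq:influence}
\E\sum_{z\in I}\theta_zD_z\Phi=\E[U\Phi]\le2\Lambda\sqrt{Mk},
\end{equation}
and all terms on the left are nonnegative.

Suppose that the stage succeeds. Then $R\ge1$, and every path $x_0,x_1,\dots$ of the above kind descends in the exploration tree. Indeed, if it descends up to a node $x_i$ that is not its last, then $x_i$ is processed in this stage, so $x_{i+1}$ is discovered by the end of the stage. As the discovered nodes induce a tree, $x_{i+1}$ is the parent or a child of $x_i$. It is not the parent, which is $x_{i-1}$ if $i\ge1$ and was inspected before the stage if $i=0$.

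Thus each of the $R$ end nodes is reached by exactly one such path. The $\ell$ heads of good arcs on this path lie in $I$ and have $\theta_z=1$. If $z\in I$ lies on $R_z$ of the paths, then $D_z\Phi=\ln\frac{1+R}{1+R-R_z}\ge\frac{R_z}{1+R}$. The sum in \eqref{eq:influence} is therefore at least $\ell R/(1+R)\ge\ell/2$. It follows that the stage succeeds with probability at most $4\Lambda\sqrt{Mk}/\ell\le4/11<1/e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Apply Lemmas~\ref{lem:rich} and~\ref{lem:pivot} to all ordered pairs $(a,b)$, all nodes, and all $k\le n$. The total failure probability is at most $2q^2n^2e^{-2\Lambda}\le e^{-\Lambda}$. Suppose that no failure occurs, and let $T$ be a Kempe tree of diameter $D\ge C_1\Lambda^2$. Some path in $T$ contains $D/100$ arcs with rich heads. A quarter of them point the same way along the path and have heads of the same color. Lemma~\ref{lem:pivot}, with $v$ the appropriate end of the path, gives $D/400\le C_2\Lambda^{5/2}\sqrt{|T|}$.
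\end{proof}

\subsection{Bounding the Correlation}\label{sec:decay}

We now prove Lemma~\ref{lem:decay}. Different components of the graph are colored independently, so we may assume that the graph is connected. Let $\ell(k)\ge1$ be a nondecreasing integer function with the following property: with probability at least $1-e^{-\Lambda}$, for all $k$, every Kempe tree with at most $k$ nodes has diameter less than $\ell(k)$.

\paragraph{Truncation} Let $K=2/\gamma_*$. Define the projection $Q'_{\cM,k}$ like $Q_{\cM,k}$, except that it resamples only trees of diameter less than $\ell(k)$. Put
\[
\cL=\E_\cM\int_1^K(\Id-Q_{\cM,k})\frac{dk}{k^2},\qquad\cL'=\E_\cM\int_1^K(\Id-Q'_{\cM,k})\frac{dk}{k^2}.
\]
The part of the integral beyond $K$ has norm at most $1/K$. By Lemma~\ref{lem:parallel}, $\cL$ thus has gap at least $1/K$. The chains generated by $-\cL$ and $-\cL'$ preserve $\mu$ and take steps at rate at most $1$. Started from the same sample of $\mu$, they can be coupled to agree until a step is taken from a coloring that violates the diameter bound. With $t=K\Lambda$ and $f_u=e^{-u\cL'}f$, we get
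\begin{equation}\label{eq:relax}
\E|f_t-\E f|\le\|e^{-t\cL}f-\E f\|+2te^{-\Lambda}\le(1+2K\Lambda)e^{-\Lambda}.
\end{equation}

\paragraph{Spread of Information} Let $\cH_j$ be the space of functions of the colors in $B_j(v)$, with $\cH_{-1}=\{0\}$, and let $\Pi_j$ be the orthogonal projection onto it. Put $X=\sum_{j\ge0}j(\Pi_j-\Pi_{j-1})$; this is a finite sum.

Consider $Q=Q'_{\cM,k}$ and $\ell=\ell(k)$. The colors within distance $\ell$ of a node determine whether $Q$ resamples its component and, if so, what that component is. Hence $Q\cH_j\subseteq\cH_{j+\ell}$. Since $Q$ is self-adjoint, it links only eigenspaces of $X$ whose eigenvalues differ by at most $\ell$. Let $Q(z)=e^{zX}Qe^{-zX}$. Then $\theta\mapsto Q(i\theta)$ is a trigonometric polynomial of degree at most $\ell$ and of norm at most $1$. Bernstein's inequality, applied to its matrix elements between unit vectors, gives $\|Q^{(m)}(0)\|\le\ell^m$ for all $m$. For $0<\kappa\le1/\ell$, Taylor expansion now yields
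\[
\Big\|\frac{Q(\kappa)+Q(-\kappa)}2-Q\Big\|\le\cosh(\kappa\ell)-1\le\kappa^2\ell^2 .
\]
Note that $Q(-\kappa)$ is the adjoint of $Q(\kappa)$. We choose $\kappa$ by
\begin{equation}\label{eq:kappa}
\frac1\kappa=\max\bigg\{\ell(K),\ \Big(K\int_1^K\frac{\ell(k)^2}{k^2}\,dk\Big)^{1/2}\bigg\}.
\end{equation}
Then the self-adjoint part of $e^{\kappa X}\cL'e^{-\kappa X}$ is at least $\cL'-\Id/K\succeq-\Id/K$. It follows that $\frac d{du}\|e^{\kappa X}f_u\|^2\le\frac2K\|e^{\kappa X}f_u\|^2$. Since $f\in\cH_1$ and $\|f\|\le1$, we conclude that
\begin{equation}\label{eq:spread}
\|f_u-\Pi_jf_u\|\le e^{-\kappa(j+1)}\|e^{\kappa X}f_u\|\le e^{u/K-\kappa j}.
\end{equation}

\paragraph{Wrap-Up} Let $j=\lceil2\Lambda/\kappa\rceil$ and $r=j+\ell(K)=O(\Lambda/\kappa)$. For $k\le K$, no tree resampled by $Q'_{\cM,k}$ meets both $B_j(v)$ and the complement of $B_r(v)$. Under this resampling, $g$ is therefore independent of every $h\in\cH_j$, which means that $\langle h,\cL'g\rangle=0$. Using \eqref{eq:spread} and $\|\cL'g\|\le1$, we obtain
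\[
|\langle f,g\rangle-\langle f_t,g\rangle|\le\int_0^t|\langle f_u-\Pi_jf_u,\cL'g\rangle|\,du\le Ke^{\Lambda-\kappa j}\le Ke^{-\Lambda}.
\]
Together with \eqref{eq:relax}, this gives $|\Cov(f,g)|\le4K\Lambda e^{-\Lambda}$. Since $K=O(\frac\Delta s\log q)$ and $q\le3n$, this is at most $\eps/(2qn)$ for large $C_0$.

It remains to choose $\ell$. The function $\ell(k)=\lceil k\rceil$ is always admissible. For it, \eqref{eq:kappa} gives $1/\kappa=O(K)$, so $r=O(\frac\Delta s\Lambda^2)$. If $s\ge4$, Lemma~\ref{lem:short} allows $\ell(k)=O(\Lambda^{5/2}\sqrt k)$. Then $1/\kappa=O(\Lambda^{5/2}\sqrt{K\log K})$, so $r=O(\sqrt{\Delta/s}\,\Lambda^{9/2})$. Taking the better choice proves Lemma~\ref{lem:decay}, and with it Theorem~\ref{thm:upper}.

\section{The Lower Bound}\label{sec:lower}

As in \cite{FSY17}, we use that far-apart nodes produce independent outputs. In Section~\ref{sec:gadget}, we describe a random layered graph. In Section~\ref{sec:reach}, we show that its two-colored components often reach distance $\Omega(\sqrt{\Delta/s}\log n)$. In Section~\ref{sec:tv}, we turn this into a correlation that a faster algorithm cannot reproduce. The idea of drawing a bipartite graph jointly with its coloring is also used in \cite[Section 7]{Miz26}, to bound the relaxation time from below.

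\subsection{Description of the Layered Graph}\label{sec:gadget}

Let $d=\lfloor\Delta/2\rfloor$, $p=1/(q-1)$, and $N=\lfloor n^{1/10}\rfloor$. Define $\kappa>0$ by
\begin{equation}\label{eq:cosh}
2dp\cosh\kappa=1+(2d-1)p^2 .
\end{equation}
Then $\kappa^2/2\le\cosh\kappa-1=\frac{(q-2)(q-2d)}{2d(q-1)}$, so $\kappa^2\le(s+1)/d\le6s/\Delta$. Let $r$ be the largest even integer with $2r\sqrt{6s/\Delta}\le\frac1{100}\ln N$. We take the constant $C$ in Theorem~\ref{thm:lower} so large that $N$ exceeds any absolute constant needed below and that $q,r\le N^{1/1000}$. Then $r=\Theta(\sqrt{\Delta/s}\log n)$ and $e^{2\kappa r}\le N^{1/100}$.

A \emph{layered graph} $H$ has layers $V_{-r},\dots,V_r$ of $N$ nodes each, and $d$ labeled perfect matchings between any two consecutive layers. Parallel edges do not affect the colorings and are merged in the end. The graph is bipartite and has maximum degree at most $\Delta$. We draw $(H,\sigma)$ uniformly among all pairs of a layered graph and a proper $q$-coloring of it. Given $H$, the coloring $\sigma$ is uniform.

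\subsection{Properties of the Layered Graph}\label{sec:reach}

Fix $v\in V_0$, and let $\alpha$ consist of $\sigma_v$ and the next color in cyclic order.

\begin{lemma}\label{lem:reach}
With probability at least $N^{-1/50}/2$, the $\alpha$-component of $v$ meets $V_{-r}\cup V_r$.
\end{lemma}

\begin{proof}
We first study a branching process $T$. Its root lies in layer $0$ and has $d$ potential children in each adjacent layer. Every other particle has $d-1$ potential children in the layer of its parent and $d$ in the other adjacent layer. Each potential child is born independently with probability $p$. Particles in the layers $\pm r$ have no children; let $R$ be their number.

The mean offspring $(2d-1)p$ is at most $1-1/q$, and the offspring variance is at most $1$. The size of a Galton--Watson tree with this offspring distribution thus has mean at most $q$ and variance at most $q^3$. Since $|T|$ is dominated by the total size of two such trees, $\E|T|^2\le8q^3$.

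Give a particle in layer $i$ with parent in layer $i'$ the weight $\cosh(\kappa i)-p\cosh(\kappa i')$. For $|i|<r$, the expected total weight of its children is
\[
p\big(2d\cosh\kappa\cosh(\kappa i)-\cosh(\kappa i')\big)-(2d-1)p^2\cosh(\kappa i),
\]
which equals its own weight by \eqref{eq:cosh}. The children of the root have expected total weight $2dp(\cosh\kappa-p)=1-p^2\ge3/4$. The weights are bounded and $\E|T|<\infty$, so the particles in the layers $\pm r$ have the same expected total weight. Each of them weighs at most $e^{\kappa r}$. Hence $\E R\ge\frac34e^{-\kappa r}$, and
\[
\Pr[R\ge1]\ge\frac{(\E R)^2}{\E|T|^2}\ge\frac{9e^{-2\kappa r}}{128q^3}\ge N^{-1/50}.
\]

We next compare the component of $v$ with $T$. For each matching and each ordered pair of distinct colors, count the edges of the matching whose lower and upper ends have these colors. Given any $H$, such a count has mean $N/(q(q-1))$ by symmetry. A flip changes it by at most the number of flipped nodes in the two layers, and every node lies in at most $q-1$ Kempe trees. By \eqref{eq:poincare}, its variance is at most $qN$. By Chebyshev's inequality, all counts are within $N^{2/3}$ of their mean, except with probability $2rdq^3N^{-1/3}\le N^{-1/4}$.

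Condition on $\sigma$ and on counts with this property. The matchings are then independent, and each is uniform among those with the prescribed counts. Explore the $\alpha$-component of $v$ by revealing, for each reached node outside $V_{\pm r}$, its partners in all matchings except the one through which it was reached. Stop if a partner has been seen before, or if more than $m=N^{1/20}$ nodes are reached. This reveals $O(\Delta m)$ edges.

The color of a new partner is drawn in proportion to the remaining counts. It therefore lies in $\alpha$ with probability $p\pm O(q^2N^{-1/3})$. Given its color, the partner is uniform among at least $N/(2q)$ nodes, so it has been seen before with probability $O(q\Delta m/N)$. The exploration can thus be coupled to coincide with $T$, except with probability
\[
\Pr[|T|>m]+O\big(\Delta m(q^2N^{-1/3}+q\Delta m/N)\big)\le8q^3N^{-1/10}+N^{-1/4}.
\]
All error terms together are less than $N^{-1/50}/2$.
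\end{proof}

\subsection{Bounding the Total Variation Distance}\label{sec:tv}

\paragraph{One Pair of Nodes} By Lemma~\ref{lem:reach} and averaging, there are a layered graph $H$ and a node $u\in V_{-r}\cup V_r$ such that $u$ lies in the $\alpha$-component of $v$ with probability at least $N^{-1/50}/(4N)$. Let $\pi$ be the distribution of $(\sigma_v,\sigma_u)$ for a uniform coloring of this $H$, and fix colors $a\ne b$.

Consider the colorings with $\sigma_v=a$ and $\sigma_u\in\{a,b\}$. If $u$ is in the $\{a,b\}$-component of $v$, then $\sigma_u=a$, because $r$ is even. Otherwise, flipping the component of $u$ shows that both colors are equally likely. By symmetry between the colors,
\[
\pi(a,a)-\pi(a,b)\ge\frac{N^{-1/50}}{4Nq}\ge N^{-2}.
\]
Since $\pi(a,a)+(q-1)\pi(a,b)=1/q$, we get $\pi(a,a)\ge q^{-2}+N^{-2}/2$. A product distribution at total variation distance $\delta$ from $\pi$ has marginals within $\delta$ of uniform, so it gives $(a,a)$ probability at most $q^{-2}+2\delta$. Hence $\delta\ge N^{-2}/6$. For every product distribution $\nu$, the affinity $\sum_x\sqrt{\pi(x)\nu(x)}$ is therefore at most $\sqrt{1-N^{-4}/36}\le\exp(-N^{-4}/72)$.

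\paragraph{Wrap-Up} Let $G$ consist of $N^8$ disjoint copies of $H$, padded with isolated nodes to $n$ nodes. In a uniform coloring of $G$, the copies of $(\sigma_v,\sigma_u)$ are independent samples of $\pi$. After fewer than $r/2$ rounds of any algorithm, the outputs at all copies of $u$ and $v$ depend on disjoint sets of random bits, so they are mutually independent. Affinity is multiplicative over products, and the total variation distance is at least one minus the affinity. The error of the algorithm is thus at least $1-\exp(-N^4/72)>1/2$. This proves Theorem~\ref{thm:lower}.

\begin{thebibliography}{GKM17}
\small
\bibitem[AB19]{AB19} L. Addario-Berry. Most trees are short and fat. \emph{Probab. Theory Related Fields}, 2019.
\bibitem[BCF$^+$26]{BCF26} M. Boban, X. Chen, W. Feng, H. Guo, J. Liu, K. Liu, X. Yang, and X. Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.
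\bibitem[BK19]{BK19} F. Brand\~ao and M. Kastoryano. Finite correlation length implies efficient preparation of quantum thermal states. \emph{Comm. Math. Phys.}, 2019. arXiv:1609.07877.
\bibitem[CFV23]{CFV23} C. Carlson, D. Frishberg, and E. Vigoda. Improved distributed algorithms for random colorings. arXiv:2309.07859, version of July 2025.
\bibitem[CT73]{CT73} J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 1973.
\bibitem[Dav92]{Dav92} E. B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.}, 1992.
\bibitem[DSV26]{DSV26} V. Dani, F. Schager, and T. de Vos. Optimal distributed exact sampling of colorings of trees. arXiv:2612.40918.
\bibitem[FG18]{FG18} M. Fischer and M. Ghaffari. A simple parallel and distributed sampling technique: Local Glauber dynamics. arXiv:1802.06676.
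\bibitem[FHY18]{FHY18} W. Feng, T. P. Hayes, and Y. Yin. Distributed symmetry breaking in sampling (optimal distributed randomly coloring with fewer colors). arXiv:1802.06953.
\bibitem[FHY21]{FHY21} W. Feng, T. P. Hayes, and Y. Yin. Distributed Metropolis sampler with optimal parallelism. In \emph{SODA}, 2021. arXiv:1904.00943.
\bibitem[FSY17]{FSY17} W. Feng, Y. Sun, and Y. Yin. What can be sampled locally? In \emph{PODC}, 2017. arXiv:1702.00142.
\bibitem[FY18]{FY18} W. Feng and Y. Yin. On local distributed sampling and counting. In \emph{PODC}, 2018. arXiv:1802.06686.
\bibitem[GH16]{GH16} D. Gosset and Y. Huang. Correlation length versus gap in frustration-free systems. \emph{Phys. Rev. Lett.}, 2016.
\bibitem[GKM17]{GKM17} M. Ghaffari, F. Kuhn, and Y. Maus. On the complexity of local distributed graph problems. In \emph{STOC}, 2017.
\bibitem[GM83]{GM83} M. Gromov and V. D. Milman. A topological application of the isoperimetric inequality. \emph{Amer. J. Math.}, 1983.
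\bibitem[HH21]{HH21} J. Hermon and T. Hutchcroft. Supercritical percolation on nonamenable graphs: isoperimetry, analyticity, and exponential decay of the cluster size distribution. \emph{Invent. Math.}, 2021.
\bibitem[HSS16]{HSS16} D. G. Harris, J. Schneider, and H.-H. Su. Distributed $(\Delta+1)$-coloring in sublogarithmic rounds. In \emph{STOC}, 2016. arXiv:1603.01486.
\bibitem[LM81]{LM81} M. Las Vergnas and H. Meyniel. Kempe classes and the Hadwiger conjecture. \emph{J. Combin. Theory Ser. B}, 1981.
\bibitem[LS93]{LS93} N. Linial and M. Saks. Low diameter graph decompositions. \emph{Combinatorica}, 1993.
\bibitem[Miz26]{Miz26} C. Mizgerd. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.
\bibitem[OS07]{OS07} R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 2007.
\bibitem[Yan26]{Yan26} X. Yang. Glauber dynamics for sampling colorings: Rapid mixing above $(1+1/\mathrm e)\Delta$ via hidden hard-core models. arXiv:2611.04699.
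\end{thebibliography}

\end{document}
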